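\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Self-averaging in On-line Learning\\ beyond the Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\setlength{\parindent}{0cm}
The order parameters of on-line learning are known to follow a deterministic
trajectory over finite times if their drift is Lipschitz continuous and their
increments grow at most linearly. We keep the growth condition, but require
only a one-sided Lipschitz bound in a cone around the trajectory, with a
constant that may diverge like $\lambda/t$, $\lambda<1$, at the initial time.
In this setting we obtain an error bound with optimal exponents and a
necessary and sufficient condition for self-averaging. For Gaussian inputs in
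$N$ dimensions we then prove that the perceptron started from zero is
self-averaging, with mean square error $O(1/N)$. A soft committee machine with
a fixed number $K\ge2$ of rectified linear units, started from random weights
of length $\rho\to0$, $\rho>0$, is self-averaging if and only if
$N\rho\to\infty$. Its largest mean square error is then of the exact order
$(\rho^2+(N\rho)^{-2})^{0.962\ldots}$, and so is never $O(1/N)$.
\end{abstract}

In on-line learning a network is updated with one fresh example at a time.
Its statistical mechanics \cite{Kin90,Bie95,Saa95} rests on the observation
that, for a large input dimension $N$, a few overlaps between weight vectors
describe the state of the network and evolve deterministically.

Reents and Urbanczik \cite{RU} proved this self-averaging property. If the
drift of the order parameters is Lipschitz continuous near the deterministic
trajectory, and the increments obey a linear growth bound, the mean square
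error is $O(1/N)$, apart from errors in the drift and in the initial
condition. Later work has treated two-layer networks with smooth activations
\cite{Gol19,Vei22}, general summary statistics and diffusive limits
\cite{BGJ}, general input covariances \cite{CPPS} and non-Gaussian inputs
\cite{GJ}. These results also rely on regularity of the drift; the general
theorem of \cite{BGJ}, for instance, asks for a locally Lipschitz drift. For
a discontinuous drift one has convergence to the set of solutions of a
differential inclusion \cite{GG}, which does not decide self-averaging when
there are several solutions.

A very natural initial condition, that of vanishing weights, falls into this
gap. It was reported in \cite{RU} that the perceptron with Gaussian inputs
appears in simulations to be self-averaging when started from zero, and it was
shown there that a slight change of the inputs can destroy this property.
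Reents and Urbanczik concluded that much weaker conditions than theirs, if
they are to be easily checked, would be hard to find.

Our aim is to extend their theorem to such singular initial conditions. After
locating the difficulty for the perceptron, we replace the Lipschitz condition
by a weaker one, derive an error bound which contains that of \cite{RU}, and
show that self-averaging is then decided by an initial layer of $o(N)$ steps.
The remainder of the paper analyzes this layer for two rules with Gaussian
inputs. For the perceptron we prove what the simulations suggested. For
rectified linear units we find a threshold for the size of the initial
weights and an anomalous exponent, in contrast to the usual $1/N$ fluctuations
of soft committee machines \cite{BSS}.

Several ideas are borrowed. A Lipschitz constant $\lambda/t$ occurs in the
uniqueness theorems of Rosenblatt and Nagumo \cite{Nag}. The change of
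behavior at $\lambda=1/2$ is well known for urn models and for stochastic
approximation \cite{urn}, and that the first few steps can leave a random trace
in a fluid limit is known from population dynamics \cite{BCK}.

We begin with the perceptron. The inputs $\xi^\mu\in{\mathbb R}^N$ are
independent and standard normal, the teacher $B$ is a unit vector, the learning
rate $\eta>0$ is constant, and
\begin{equation}
w^{\mu+1}=w^\mu+\frac{\eta}{2N}
\left(\sign(B^T\xi^\mu)-\sign({w^\mu}^T\xi^\mu)\right)\xi^\mu ,
\label{perc}
\end{equation}
with $\sign(0)=0$. In the time $t=\mu/N$ the deterministic equations for
$q=w^Tw$ and $R=B^Tw$ are
\begin{equation}
\dot q=2\eta\frac{R-\sqrt q}{\sqrt{2\pi}}
+\frac{\eta^2}{\pi}\arccos\frac{R}{\sqrt q},\qquad
\dot R=\eta\frac{1-R/\sqrt q}{\sqrt{2\pi}} .
\label{percdt}
\end{equation}
The right hand sides have no limit at the origin. They vanish along
$R=\sqrt q$, so that staying at the origin solves the associated differential
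inclusion. But there is also a solution with $q\simeq\eta^2t/2$ and
$R\simeq\eta t/\sqrt{2\pi}$, and within a distance $\epsilon t$ of it the
derivatives of the drift are only $O(t^{-1/2})$. This suggests asking for
regularity in a cone, and showing separately that the process enters the cone.

In general, let a state vector $J^\mu$ be updated with independent patterns
$\xi^\mu$, starting from a possibly random $J^0$. The order parameters $Q^\mu$
are functions of $J^\mu$, not necessarily quadratic. They take values in a
subset $V$ of a finite dimensional Euclidean space, both independent of $N$.
We write
\begin{equation}
Q^{\mu+1}=Q^\mu+N^{-1}F^\mu .
\end{equation}
The average over $\xi^\mu$ with the past held fixed is $\av{\cdot}_\xi$, the
full average is $\av{\cdot}$, and $\|X\|_p=\av{|X|^p}^{1/p}$. Real indices are
rounded, and $N$ is always taken sufficiently large. Positive constants $A$
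(large) and $c$ (small) do not depend on $N$ or on the step number and may
change from line to line.

Fix $\alpha<\infty$ and $p\ge2$. Let $Q(t)$ be continuous on $[0,\alpha]$ and
satisfy, for $0<s<t\le\alpha$,
\begin{equation}
\dot Q(t)=G(Q(t),t),\qquad |\dot Q(t)|\le C,\qquad
|\dot Q(t)-\dot Q(s)|\le C\,\frac{t-s}{s}. \label{dt}
\end{equation}
Let $U_t$ be sets which contain a cone around this trajectory, that is,
$\{y\in V:|y-Q(t)|\le\epsilon t\}\subset U_t$ for some fixed $\epsilon>0$.
Our conditions are the following.
\begin{description}
\item[(a)] There is a $\lambda\in[0,1)$ such that for $0<t\le\alpha$ and
$y\in U_t$
\[
(y-Q(t))^T\big(G(y,t)-G(Q(t),t)\big)\le(\lambda/t+C)\,|y-Q(t)|^2 .
\]
\item[(b)] $\|Q^0-Q(0)\|_p\le\ell(N)$, and
$|\av{F^\mu}_\xi-G(Q^\mu,\mu/N)|\le h(N)$ whenever $\mu\ge1$ and
$Q^\mu\in U_{\mu/N}$. Here $\ell(N)\to0$ and $h(N)\to0$.
\item[(c)] $\av{|F^\mu|^p}_\xi\le C^p(|Q^\mu|+1)^p$.
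\end{description}
For $p=2$, (b) and (c) correspond to the conditions of \cite{RU}, where it is
also shown that a global constraint such as (c) cannot simply be dropped. The
change lies in (a). It is one-sided, it compares $G$ only with its value on the
trajectory, its constant is not integrable in time, and its domain may shrink
to a point as $t\to0$. The hypotheses of \cite{RU} imply (\ref{dt}) and
(a--c) with $p=2$, $\lambda=0$ and sets $U_t$ containing a neighborhood of
$Q(t)$ of fixed radius.

Put $\Delta^\mu=Q^\mu-Q(\mu/N)$. We call the process self-averaging along
$Q(t)$ if $\max_{\mu\le\alpha N}\|\Delta^\mu\|_p\to0$. To estimate this error,
fix any $\epsilon_0>0$ and define
\begin{equation}
\beta_\mu=\Pr\big(Q^\mu\notin U_{\mu/N}\ \mbox{and}\
|\Delta^\mu|\le\epsilon_0\big). \label{beta}
\end{equation}
It is convenient to work with $D^\mu=N\Delta^\mu$. Its increment is
$F^\mu-\bar G^\mu$, where $\bar G^\mu=N(Q(\frac{\mu+1}N)-Q(\frac\mu N))$, and
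(\ref{dt}) gives $|\bar G^\mu-\dot Q(\mu/N)|\le C/\mu$. By (c),
\begin{equation}
\av{|F^\mu-\bar G^\mu|^p}_\xi^{1/p}\le A(1+|D^\mu|/N). \label{inc}
\end{equation}
Hence $\|D^{\mu+1}\|_p\le(1+A/N)\|D^\mu\|_p+A$, which gives the crude bound
\begin{equation}
\|D^\mu\|_p\le A(\mu+N\ell). \label{crude}
\end{equation}

For a better bound, let $I^\mu$ be the indicator of the event in (\ref{beta}).
We claim that for $\mu\ge1$
\begin{equation}
{D^\mu}^T(\av{F^\mu}_\xi-\bar G^\mu)\le
\Big(\frac\lambda\mu+\frac AN\Big)|D^\mu|^2
+A\Big(h+\frac1\mu+I^\mu\Big)|D^\mu| . \label{drift}
\end{equation}
If $Q^\mu\in U_{\mu/N}$, then (a) and (b) bound the left hand side by
$(\lambda/\mu+C/N)|D^\mu|^2+(h+C/\mu)|D^\mu|$. If $|D^\mu|>\epsilon_0N$, then
(\ref{inc}) bounds it by $A|D^\mu|^2/N$. In the remaining case $I^\mu=1$, and
(\ref{inc}) bounds it by $A|D^\mu|$.

Now use Taylor's formula in the form
\[
|x+y|^p\le|x|^p+p|x|^{p-2}x^Ty+A(|x|^{p-2}|y|^2+|y|^p).
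\]
Set $s_\mu=(1+\av{|D^\mu|^p})^{1/p}$ and $e_\mu=h+1/\mu+\beta_\mu^{1/p}$. By
(\ref{inc}), (\ref{drift}) and H\"older's inequality,
\[
s_{\mu+1}^p\le s_\mu^p\,\big(1+p\lambda/\mu+A/N+Ae_\mu/s_\mu+A/s_\mu^2\big).
\]
Since $(1+x)^{2/p}\le1+2x/p$, this implies
\begin{equation}
s_{\mu+1}^2\le(1+2\lambda/\mu+\vartheta_\mu)s_\mu^2+Ae_\mu s_\mu+A,
\label{rec}
\end{equation}
where $\vartheta_\mu\ge0$ and $\sum_{\mu\le\alpha N}\vartheta_\mu\le A$.

A recursion of this form can be solved from any step $m\ge1$ on. Let
$\Pi_\mu^2=\prod_{j=m}^{\mu-1}(1+2\lambda/j+\vartheta_j)$, so that $\Pi_\mu$
lies between two constant multiples of $(\mu/m)^\lambda$. Divide (\ref{rec}) by
$\Pi_{\mu+1}^2$ and sum. Then $\hat s=\max_{m\le j\le\mu}s_j/\Pi_j$ satisfies
$\hat s^2\le s_m^2+A\hat s\sum_je_j/\Pi_j+A\sum_j\Pi_j^{-2}$, and therefore
\begin{equation}
s_\mu\le A\mu^\lambda\Big[m^{-\lambda}s_m+\sum_{j=m}^\mu j^{-\lambda}e_j
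+\Big(\sum_{j=m}^\mu j^{-2\lambda}\Big)^{1/2}\Big]. \label{sol}
\end{equation}
We bound $s_m$ by (\ref{crude}). By the Cauchy--Schwarz inequality the
contribution of $1/j$ to $e_j$ is absorbed by the last term. This proves our
first result.

\medskip\noindent
{\bf (I)} {\em Under {\rm(\ref{dt})} and {\rm(a--c)} there is a constant $A$
such that for all $1\le m\le\mu\le\alpha N$}
\begin{equation}
N\|\Delta^\mu\|_p\le Ah\mu+A\mu^\lambda\Big[\frac{m+N\ell}{m^\lambda}
+\Big(\sum_{j=m}^\mu j^{-2\lambda}\Big)^{1/2}
+\sum_{j=m}^\mu j^{-\lambda}\beta_j^{1/p}\Big]. \label{key}
\end{equation}

If $U_t$ contains all points of $V$ within a fixed distance of $Q(t)$, we can
choose $\epsilon_0$ so that all $\beta_j$ vanish. Then $\lambda=0$, $m=1$ and
$p=2$ give $\av{|\Delta^\mu|^2}\le A(N^{-1}+\ell^2+h^2)$, the theorem of
\cite{RU} on $[0,\alpha]$. For general $\lambda$, with $\beta_j=0$,
$\ell=O(1/N)$ and $h=O(N^{-1/2})$, we get
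\begin{equation}
\max_{\mu\le\alpha N}\|\Delta^\mu\|_p^2\le A
\begin{cases}
N^{-1}&\lambda<1/2,\\
N^{-1}\ln N&\lambda=1/2,\\
N^{-2(1-\lambda)}&1/2<\lambda<1.
\end{cases}
\label{three}
\end{equation}

If (a) is known only in a cone, the process may miss the cone altogether. This
turns out to be the only obstruction.

\medskip\noindent
{\bf (II)} {\em Under {\rm(\ref{dt})} and {\rm(a--c)}, the process is
self-averaging along $Q(t)$ if and only if}
\begin{description}
\item[(d)] {\em there are integers $m=m(N)$ with $m\to\infty$ and $m/N\to0$ such
that $\Pr(|D^m|>\epsilon m/2)\to0$.}
\end{description}

Note that $m$ may diverge arbitrarily slowly. Necessity follows from Markov's
inequality, on taking $m/N$ to be the larger of $N^{-1/2}$ and
$\max_\mu\|\Delta^\mu\|_p^{1/2}$.

For sufficiency consider the relative error $Y^\mu=D^\mu/\mu$, whose increment
is $(F^\mu-\bar G^\mu-Y^\mu)/(\mu+1)$. Let
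$t_0=\min\{\alpha,(1-\lambda)/(2C)\}$. If $m\le\mu<t_0N$ and
$\epsilon/2\le|Y^\mu|\le\epsilon$, then (a) and (b) give, for large $N$,
\[
{Y^\mu}^T(\av{F^\mu}_\xi-\bar G^\mu-Y^\mu)\le
-\tfrac12(1-\lambda)|Y^\mu|^2+(h+C/m)|Y^\mu|\le0 .
\]
The function $\Phi(Y)=(|Y|-\epsilon/2)_+^2$ satisfies
$\Phi(Y+y)\le\Phi(Y)+\nabla\Phi(Y)^Ty+|y|^2$, and its gradient is a nonnegative
multiple of $Y$. Thus $\av{\Phi(Y^{\mu+1})}_\xi\le\Phi(Y^\mu)+A/\mu^2$ as long
as $|Y^\mu|\le\epsilon$. Start from $|Y^m|\le\epsilon/2$, where $\Phi=0$, and
stop when $|Y^\mu|$ first exceeds $\epsilon$, where $\Phi\ge\epsilon^2/4$. The
probability of stopping by the time $t_0N$ is then at most $A/m$. So (d) implies
$\beta_j\to0$ uniformly for $m\le j\le t_0N$, and the choice
$\epsilon_0=\epsilon t_0$ makes all later $\beta_j$ vanish. Now apply
(\ref{key}) from the step $\max\{m,\lceil N\ell\rceil\}=o(N)$ on, and
(\ref{crude}) before it. This proves (II).

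Neither the rates (\ref{three}) nor the restriction $\lambda<1$ can be
improved. This is shown by the elephant random walk \cite{ST}: let $Q^0=0$, let
$F^0$ be a fair sign, and for $\mu\ge1$ let $F^\mu=\pm1$ with mean
$\lambda NQ^\mu/\mu$. Then (a--c) hold with $G(y,t)=\lambda y/t$, $Q(t)=0$,
$U_t={\mathbb R}$ and $\ell=h=0$. The exact recursion
$\av{(D^{\mu+1})^2}=(1+2\lambda/\mu)\av{(D^\mu)^2}+1$ yields each of the three
orders in (\ref{three}). For $\lambda=1$ all the other conditions still hold,
including (d) with $\epsilon=2$. But now the first step is repeated forever,
and $Q^{tN}\to\pm t$ with equal probability.

Let us turn to networks. The inputs are again standard normal. The teacher has
orthonormal vectors $B_1,\dots,B_M$ with fields $b=(B_1^T\xi,\dots,B_M^T\xi)$.
Its output $\tau=\tau(b)$ may be any measurable function of at most polynomial
growth with $\av{\tau^2}>0$. The student has vectors $w_1,\dots,w_K$ with fields
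$x_k=w_k^T\xi$, and
\begin{equation}
w_k^{\mu+1}=w_k^\mu+N^{-1}g_k^\mu\xi^\mu .
\end{equation}
The numbers $K$, $M$, $\eta$ and the function $\tau$ do not depend on $N$. One
example is (\ref{perc}), with $K=M=1$ and $w^0=0$. The other is backpropagation
in the soft committee machine with $K\ge2$ rectified linear units \cite{SB},
\begin{equation}
g_k=\eta\Big(\tau-\sum_{l=1}^Kx_l\,\theta(x_l)\Big)\theta(x_k), \label{relu}
\end{equation}
where $\theta$ is the step function. Here the $w_k^0$ are independent and
uniform on the sphere of radius $\rho=\rho(N)>0$, and $\rho\to0$.

The order parameters $Q=(q,R)$ are the $K\times K$ matrix of the overlaps of
the students and the $K\times M$ matrix of their overlaps with the teacher.
Their increments are
\begin{equation}
F=\big(gx^T+xg^T+gg^T|\xi|^2/N,\ \ gb^T\big), \label{F}
\end{equation}
and $G(Q)$ is the average of (\ref{F}) with $|\xi|^2/N$ replaced by $1$.

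Let $\phi_*$ be the root of $\cos\phi=1-\phi/\pi$ in $(0,\pi/2)$, and put
\cite{numbers}
\begin{equation}
\chi_*=\cos\phi_*\approx0.790,\qquad
\lambda_*=\frac1{\pi\sin\phi_*}\approx0.519,\qquad
\gamma=\frac{\eta^2\av{\tau^2}}2 .
\end{equation}
For the perceptron let $v=(\eta^2/2,\eta/\sqrt{2\pi})$. For the committee
machine let $v$ be the point with $q_{kk}=\gamma$, with $q_{kl}=\gamma\chi_*$
for $k\ne l$, and with every row of $R$ equal to $\eta\av{\tau b^T}/2$. We shall
see that in both cases $\dot Q=G(Q)$ has exactly one solution with
$Q(t)/t\to v$ as $t\to0$, and that it exists for all times. The error
$\Delta^\mu$ refers to this solution, and $\alpha>0$ is arbitrary but fixed.

\medskip\noindent
{\bf (III)} {\em The perceptron {\rm(\ref{perc})} with Gaussian inputs and
$w^0=0$ is self-averaging. For every $p\ge2$ and all $\mu\le\alpha N$ one has
$\|\Delta^\mu\|_p\le A\sqrt\mu/N$.}

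\medskip\noindent
{\bf (IV)} {\em Consider the committee machine {\rm(\ref{relu})} with Gaussian
inputs, $K\ge2$ and random initial weights of length $\rho>0$, $\rho\to0$. If
$N\rho\to\infty$, then
\begin{equation}
\max_{\mu\le\alpha N}\av{|\Delta^\mu|^2}\asymp
\Big(\rho^2+\frac1{N^2\rho^2}\Big)^{2(1-\lambda_*)} , \label{main}
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. If in
addition $\rho=O(N^{-1/2})$, the largest variance
$\max_{\mu\le\alpha N}\av{|Q^\mu-\av{Q^\mu}|^2}$ has the same order. If $N\rho$
does not tend to infinity, then for all small $t>0$ the variance of $Q^{tN}$
does not tend to zero.}
\medskip

The best choice in (\ref{main}) is $\rho\asymp N^{-1/2}$, and even then the
variance is of order $N^{-0.962\ldots}$. We prove (III) and (IV) together. We
first construct the trajectory and check (a--c), then show that the process
enters the cone, and finally derive the lower bounds.

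To describe $G$ near the origin, write $Q=ty$ with $y=(\hat q,\hat R)$, and put
$u=\sqrt t$ and $x=u\hat x$. The Gaussian vector $(\hat x,b)$ has the covariance
blocks $\hat q$, $u\hat R$ and the identity. In both models
$g=g^{(0)}(\hat x,b)+ug^{(1)}(\hat x)$, with functions of polynomial growth, and
$g^{(0)}$ depends on $\hat x$ only through the signs of its components.
Differentiating the Gaussian density, we see that
\begin{equation}
G(ty)=H(y,\sqrt t),
\end{equation}
where $H$ is smooth near every point $(y,0)$ with $\hat q$ positive definite.
At $u=0$ the vectors $\hat x$ and $b$ are independent. For the perceptron this
gives $H(y,0)=v$. For the committee machine $H(y,0)$ agrees with $v$ in the
components $q_{kk}$ and $R$, while its component $q_{kl}$ is
\begin{equation}
\gamma\,\psi(\chi_{kl}),\qquad
\chi_{kl}=\frac{\hat q_{kl}}{\sqrt{\hat q_{kk}\hat q_{ll}}},\qquad
\psi(\chi)=1-\frac{\arccos\chi}\pi . \label{psi}
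\end{equation}
Note that $H(y,0)$ does not change when $y$ is rescaled.

The function $\psi$, the arc-cosine kernel of order zero \cite{CS}, has
$\psi'\ge1/\pi$ and is strictly convex on $[0,1]$. Its fixed points are
$\chi_*$ and $1$. It exceeds $\chi$ on $[-1,\chi_*)$, is less than $\chi$ on
$(\chi_*,1)$, and has $\psi'(\chi_*)=\lambda_*$. In particular $H(v,0)=v$. For
the committee machine we use the Euclidean norm in the coordinates $q_{kk}$, $R$
and
\[
z_{kl}=q_{kl}-\chi_*(q_{kk}+q_{ll})/2,\qquad k<l .
\]
By (\ref{psi}), the matrix $\Lambda=\partial_yH(v,0)$ is diagonal in these
coordinates. It equals $\lambda_*$ on the $z_{kl}$ and zero on the others. For
the perceptron $\Lambda=0$.

Take $\lambda=1/4$ for the perceptron and $\lambda=0.55$ for the committee
machine. For small $\epsilon$ and $t_1$ we have $\|\partial_yH\|\le\lambda$ on
the set $|y-v|\le2\epsilon$, $u^2\le t_1$, and there
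$|H(y,u)-v|\le\lambda|y-v|+Au$. For $y(t)=Q(t)/t$ the differential equation
reads
\[
y(t)=\int_0^1H\big(y(st),\sqrt{st}\,\big)\,{\rm d}s .
\]
For a large $A$ and a small $t_1$, the right hand side maps the continuous
functions on $[0,t_1]$ with $|y(t)-v|\le A\sqrt t\le\epsilon$ into themselves.
It is a contraction in the supremum norm on functions with values in
$|y-v|\le2\epsilon$. This gives existence and uniqueness for small times, with
\begin{equation}
Q(t)=vt+O(t^{3/2}),\qquad \ddot Q(t)=O(t^{-1/2}). \label{start}
\end{equation}

To continue the solution, note that $G$ grows at most linearly and is smooth
wherever $P=q-RR^T$ is positive definite. With $x_\perp=x-Rb$, whose covariance
is $P$, equation (\ref{F}) gives
\[
\dot P=\av{(g+x_\perp)(g+x_\perp)^T}-P\ge-P
\]
in the sense of quadratic forms. So the solution extends uniquely to
$[t_1,\alpha]$ and stays in a compact subset of $\{P>0\}$. After decreasing
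$\epsilon$, we obtain (\ref{dt}) and (a), where $U_t$ is the ball of radius
$\epsilon t$ around $Q(t)$.

Condition (c) holds for every $p$, because $|g|\le A(1+|\tau|+|x|)$. Since $g$
depends on at most $K+M$ coordinates of $\xi$ in a suitable basis, (b) holds
with $h=O(1/N)$. For the committee machine we put
\begin{equation}
a=N\rho^2,\qquad m=\lceil a+1/a\rceil ,
\end{equation}
and for the perceptron $a=0$ and $m=1$. In both cases
$N\ell\le A(a+\sqrt a)\le Am$. The bracket in (\ref{main}) is of order $m/N$.

The main task is to control the initial layer. We shall show that for every
$\epsilon'>0$ there is a $t_0>0$ such that, for every $n$,
\begin{equation}
\Pr\big(|NQ^\mu/\mu-v|>\epsilon'\big)\le A_n(m/\mu)^n,
\qquad m\le\mu\le t_0N. \label{enter}
\end{equation}
The reason is that successive inputs are almost orthogonal. At early times
$Nq^\mu$ is therefore close to
\[
S^\mu=a\,{\bf 1}+\sum_{j<\mu}g^j{g^j}^T ,
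\]
which evolves like an urn. Here ${\bf 1}$ is the unit matrix. Given
$0<\kappa\le1/10$, call the step $j$ {\em regular} if
\begin{equation}
(1-\kappa)S^j\le NP^j\le Nq^j\le(1+\kappa)S^j
\quad\mbox{and}\quad\tr q^j\le\kappa . \label{reg}
\end{equation}
This property is determined before $\xi^j$ is drawn. We claim that, if
$t_0=t_0(\kappa)$ is small, all steps $j\le t_0N$ are regular except with
probability $O(N^{-n})$, for every $n$.

To see this, let $\zeta_j$ be the length of the projection of $\xi^j$ onto a
subspace of dimension $K+M$, chosen from the past, which contains all student
and teacher vectors. The $\zeta_j^2$ are independent chi-squared variables. Put
$\kappa'=\kappa/8$ and let $t_0\le\kappa'^2/(2K+2M)$. Except with exponentially
small probability,
\[
\max_{j\le t_0N}\Big|\frac{|\xi^j|^2}N-1\Big|\le\kappa',\qquad
\sum_{j\le t_0N}\zeta_j^2\le\kappa'^2N,
\]
and the matrix inequalities in (\ref{reg}) hold at $j=0$ with $\kappa'$ in
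place of $\kappa$. For $e\in{\mathbb R}^K$ let $W^j=\sum_ke_kw_k^j$. Then
\[
N|W^{j+1}|^2=N|W^j|^2+2(e^Tg^j)({W^j}^T\xi^j)+(e^Tg^j)^2|\xi^j|^2/N ,
\]
and the middle term has modulus at most
$\kappa'(e^Tg^j)^2+\zeta_j^2|W^j|^2/\kappa'$. Iterating gives
$Nq^j\le\exp(\kappa')(1+2\kappa')S^j$. The same computation applies to the
components orthogonal to the teacher, with $|\xi^j|^2$ reduced by at most
$\zeta_j^2$. It gives $NP^j\ge(1-\kappa')(1-3\kappa')S^j$. These two bounds
imply the matrix inequalities in (\ref{reg}).

On the same event $|g^j|^2\le A(1+\tau_j^2+\zeta_j^2\tr S^j/N)$, where $\tau_j$
is the teacher's output at step $j$. By Gronwall's inequality,
$\tr S^\mu\le A(a+\sum_{j<\mu}(1+\tau_j^2))$. The $\tau_j$ are independent and
have all moments. So for $a\le\mu\le t_0N$, except with probability
$O(\mu^{-n})$,
\begin{equation}
\tr S^\mu\le A_1\mu , \label{trace}
\end{equation}
where $A_1$ does not depend on $\kappa$. Taking $\mu=t_0N$ and
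$2A_1t_0\le\kappa$ completes the proof of the claim.

Regular steps have two useful properties. At such a step $q$ is positive
definite, apart from the step $j=0$ of the perceptron, and
$RR^T=q-P\le2\kappa q$. The standard normal vectors $\tilde x=q^{-1/2}x$ and $b$
thus have a cross covariance of norm at most $\sqrt{2\kappa}$. As $\kappa\to0$,
their joint law approaches the product law in total variation, uniformly in
the state. Up to terms of mean $O(\sqrt\kappa+1/N)$, $F$ equals
$(g^{(0)}{g^{(0)}}^T,g^{(0)}b^T)$, which is bounded by a polynomial in $|b|$. So
the first property is that $\av{F^j}_\xi-H(Q^j,0)$ is uniformly small if
$\kappa$ is small and $N$ is large.

At regular steps the martingale increments $F^j-\av{F^j}_\xi$ have bounded
moments of all orders. Burkholder's inequality \cite{Bur} now shows that for
$1\le\mu\le t_0N$, except with probability $O(\mu^{-n})$,
\begin{equation}
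\max_{j\le\mu}\Big|NQ^j-NQ^0-\sum_{i<j}H(Q^i,0)\Big|\le\omega(\kappa)\mu ,
\label{fluid}
\end{equation}
where $\omega(\kappa)\to0$ as $\kappa\to0$. (For the perceptron we read
$H(\cdot,0)=v$ throughout; the step $j=0$ adds only a bounded error.) We may
assume $\omega\ge\kappa$. By Markov's inequality, $N|Q^0|\le\omega\mu$ except
with probability $O((m/\mu)^n)$. This proves (\ref{enter}) for the perceptron,
and for the components $q_{kk}$ and $R$ of the committee machine.

The second property concerns the committee machine. There is a $c_1>0$ such
that, for all small $\kappa$ and at every regular step,
\begin{equation}
\Pr\Big(\eta\,\big|\tau-{\textstyle\sum_l}x_l\theta(x_l)\big|\ge c_1\ \Big|\
\mbox{past},\ \theta(x_1),\dots,\theta(x_K)\Big)\ge c_1 . \label{kick}
\end{equation}
Indeed, the signs of the $x_k$ depend only on the direction of $\tilde x$, and
independently of this direction $|\tilde x|^2\le2K$ with probability at least
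$1/2$. Given such an $\tilde x$, we have $|x|^2\le2K\kappa$, and the law of $b$
is close in total variation to the standard normal one. Since $\av{\tau^2}>0$,
(\ref{kick}) follows.

To prove (\ref{enter}) for $q_{kl}$, $k\ne l$, we must exclude the second fixed
point $\chi=1$, where the two units coincide. Let $\phi^j$ be the angle between
$w_k^j$ and $w_l^j$, and let $\chi^j=\cos\phi^j$. The quantity
\[
d^j=S_{kk}^j+S_{ll}^j-2S_{kl}^j=2a+\sum_{i<j}(g_k^i-g_l^i)^2
\]
is nondecreasing. It changes only if exactly one of the two units is active,
which has probability $\phi^j/\pi$. From
$0\le S_{kl}\le\min\{S_{kk},S_{ll}\}$ we get
$1-S_{kl}^2/(S_{kk}S_{ll})\ge d/(2\tr S)$. Comparing $2\times2$ determinants by
means of (\ref{reg}), we find at regular steps
\begin{equation}
\sin^2\phi^j\ge\frac{d^j}{4\tr S^j}. \label{angle}
\end{equation}

Fix $\mu$ with $m\le\mu\le t_0N$. As long as the steps are regular and
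$\tr S^j\le A_1\mu$, (\ref{kick}) and (\ref{angle}) show that $d^j$ jumps by at
least $c_1^2$ with conditional probability at least $c\sqrt{d^j/\mu}$. Until one
of these two conditions fails, the waiting times between such jumps are
therefore dominated by independent geometric variables $T_0,T_1,\dots$, with
means
\[
\av{T_0}=A\sqrt{\mu m},\qquad \av{T_i}=A\sqrt{\mu/i}\quad(1\le i\le\mu).
\]
The bound on $T_0$ uses $a\ge1/m$. Choose $\delta>0$ so small that
$\sum_{1\le i\le\delta\mu}\av{T_i}\le\mu/8$. A geometric variable satisfies
$\av{\exp(sT)}\le\exp(2s\av T)$ for $0\le s\av T\le1/2$. With $s=1/(2\av{T_0})$
we obtain
\[
\Pr\Big(\sum_{0\le i\le\delta\mu}T_i>\mu\Big)\le\exp\big(1-c\sqrt{\mu/m}\,\big).
\]
Hence $d^\mu\ge c\mu$ except with probability $O((m/\mu)^n)$.

Now let $L$ be a fixed large number. In proving (\ref{enter}) we may assume that
$\mu/m$ is as large as we please. Apply the last bound and (\ref{trace}) at the
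times $\mu,\mu/2,\mu/4,\dots$, down to the first one below $\mu/L$. Then
(\ref{angle}) and (\ref{fluid}) show that, except with probability
$O((m/\mu)^n)$,
\begin{equation}
\chi^j\le1-c_2,\qquad
\Big|\chi^j-\frac1j\sum_{i<j}\psi(\chi^i)\Big|\le AL\omega(\kappa)
\qquad\mbox{for }\mu/L\le j\le\mu , \label{iter}
\end{equation}
provided $L\omega(\kappa)$ is small. Here $c_2>0$ and $A$ depend on neither $L$
nor $\kappa$.

Suppose that $\chi^j$ lies in an interval $\mathcal I$ for $\mu_1\le j\le\mu$,
where $\mu_1\ge\mu/L$. Since $0\le\psi\le1$, (\ref{iter}) places $\chi^j$ within
$\delta'+AL\omega+O(L/\mu)$ of $\psi(\mathcal I)$ for
$\mu_1/\delta'\le j\le\mu$. The iterates of $\psi$ converge to $\chi_*$
uniformly on $[-1,1-c_2]$. So we first choose a large number $n_0$ of
iterations, then a small $\delta'$, then $L=\delta'^{-n_0}$, and finally a small
$\kappa$. This makes $|\chi^\mu-\chi_*|$ as small as required and completes the
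proof of (\ref{enter}).

We can now use the general theory. Take $\epsilon'=\epsilon/2$, a small $t_0$
and $\epsilon_0=\epsilon t_0$. By (\ref{start}) and (\ref{enter}),
$\beta_j\le A_n(m/j)^n$ for all $j\ge m$. For the perceptron, (\ref{key}) with
$m=1$ and $\lambda=1/4$ gives $N\|\Delta^\mu\|_p\le A\sqrt\mu$, which is (III).

For the committee machine assume $N\rho\to\infty$, so that $m=o(N)$. Then
(\ref{key}) with $p=4$ gives, for $Y^\mu=D^\mu/\mu$,
\begin{equation}
\|Y^\mu\|_4\le A(m/\mu)^{0.45},\qquad m\le\mu\le\alpha N. \label{four}
\end{equation}
To reach the exact exponent we linearize, writing
\begin{equation}
D^{\mu+1}=(1+\Lambda/\mu)D^\mu+E^\mu+(F^\mu-\av{F^\mu}_\xi). \label{lin}
\end{equation}
The remainder $E^\mu$ depends only on the past, and with $t=\mu/N$ it obeys
$|E^\mu|\le A(|Y^\mu|^2+\sqrt t\,|Y^\mu|+1/\mu)$. For $|Y^\mu|\le\epsilon$ and
$t\le t_1$ this is Taylor's formula for $H$, together with (\ref{start}). For
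$|Y^\mu|\le\epsilon$ and $t>t_1$ it follows from the smoothness of $G$, and for
$|Y^\mu|>\epsilon$ from (\ref{inc}). By (\ref{four}),
\begin{equation}
\|E^\mu\|_2\le A(m/\mu)^{0.9}+A\|D^\mu\|_2/\sqrt{\mu N}. \label{rem}
\end{equation}
The last term of (\ref{lin}) is orthogonal to all functions of the past and has
a bounded second moment. So $\|D^\mu\|_2$ satisfies (\ref{rec}) with $\lambda_*$
in place of $\lambda$, with $e_\mu=(m/\mu)^{0.9}$ and with
$\vartheta_\mu=A/\sqrt{\mu N}+A/\mu^2$. Since $\lambda_*>1/2$, (\ref{sol})
yields
\begin{equation}
\|D^\mu\|_2\le A\,m^{1-\lambda_*}\mu^{\lambda_*},\qquad m\le\mu\le\alpha N .
\label{upper}
\end{equation}
Together with (\ref{crude}) this is the upper bound in (\ref{main}).

The negative statements rest on two competing events. Suppose that $a\to0$, with
no assumption on $N\rho$, and consider the units $1$ and $2$. Their initial
directions are almost orthogonal, so at the step $j=0$ each of their four
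patterns of activity has a probability close to $1/4$.

The first event is that the units {\em split} at once: exactly one of them is
active, and $d^1\ge c_1^2$. By (\ref{kick}) this has probability at least $c$.
In the proof of (\ref{enter}), the term $1/a$ in $m$ was needed only for the
waiting time $T_0$. So, conditionally on a split, (\ref{enter}) holds for
$q_{11}$, $q_{22}$ and $q_{12}$ with $m$ replaced by $1$.

The second event is that the units {\em stick} together. There is a
$\delta_0>0$ such that for every $\mu\le\min\{\delta_0/a,t_0N\}$
\begin{equation}
\Pr\big(w_1^\mu-w_2^\mu=w_1^0-w_2^0\big)\ge c . \label{stick}
\end{equation}
Indeed, with probability at least $c$ both units are active at $j=0$ and
$|g_1^0|\ge c_1$. Condition on this. At each later regular step,
$|g_1^j|\ge c_1$ with conditional probability at least $c_1/2$. Compare with a
Bernoulli sequence and use the strong law of large numbers. For a small
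constant $c_3$ it follows that, with probability at least $3/4$, we have
$S_{11}^j\ge c_3j$ for all $j\ge1$ up to the first irregular step. While this
holds, the steps are regular and the units have not yet disagreed, the
probability of a disagreement at step $j$ is
\[
\phi^j/\pi\le|w_1^j-w_2^j|/|w_1^j|\le A\sqrt{a/j}.
\]
The sum over $j\le\delta_0/a$ is at most $1/4$ for a small $\delta_0$. Since the
probability of an irregular step vanishes as $N\to\infty$, (\ref{stick})
follows.

If $N\rho$ is bounded along a subsequence, then $a=O(1/N)$ along it, and both
estimates apply at $\mu=tN$ for any small fixed $t$. The combination
$q_{11}+q_{22}-2q_{12}$ of order parameters is at most $4\rho^2$ with
probability at least $c$. After a split it is close to $2\gamma(1-\chi_*)t$, so
it also exceeds $\gamma(1-\chi_*)t$ with probability at least $c$. Its variance
does not vanish, which is the last statement of (IV).

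It remains to prove the lower bounds for $N\rho\to\infty$. Passing to a
subsequence, we may assume that $a$ has a limit in $[0,\infty]$. Let $Z^\mu$ be
the coordinate $z_{12}$ of $D^\mu$. Let $\sigma_\mu$ be the standard deviation
of $Z^\mu$ if this limit is finite, and let $\sigma_\mu=\|Z^\mu\|_2$ if it is
infinite. In either case (\ref{lin}) gives
\begin{equation}
\sigma_{\mu+1}^2\ge\big((1+\lambda_*/\mu)\sigma_\mu-\|E^\mu\|_2\big)_+^2
+\nu_\mu , \label{low}
\end{equation}
where $\nu_\mu$ is the mean conditional variance of the coordinate $z_{12}$ of
$F^\mu$. Drop $\nu_\mu$, take square roots, and iterate from $Lm$ to $tN$. By
(\ref{rem}) and (\ref{upper}),
\[
\frac{\sigma_{tN}}{m^{1-\lambda_*}(tN)^{\lambda_*}}\ge
L^{-\lambda_*}\Big(c\,\frac{\sigma_{Lm}}m-AL^{0.1}\Big)-A\sqrt t ,
\]
with constants independent of $L$ and $t$. It is therefore enough to show that
\begin{equation}
\liminf_{N\to\infty}\ \sigma_{Lm}/m\ge cL^{1/\pi}\qquad\mbox{for all large }L,
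\label{seed}
\end{equation}
with $c$ independent of $L$. Since $1/\pi>0.1$, we can then fix a large $L$ and
afterwards a small $t$ to obtain
$\sigma_{tN}\ge c\,m^{1-\lambda_*}N^{\lambda_*}$, which gives both lower bounds
in (IV).

Suppose first that $a$ has a finite positive limit, so that $m$ is bounded. Fix
a large $\mu$. By (\ref{enter}), $Q^\mu\in U_{\mu/N}$ with probability at least
$1/2$. As $N\to\infty$, the conditional variance on this event approaches,
uniformly, the variance of
\[
\eta^2\tau^2\big(\theta(\hat x_1)\theta(\hat x_2)
-\chi_*(\theta(\hat x_1)+\theta(\hat x_2))/2\big)
\]
with $\hat x$ independent of $\tau$. This variance is positive and continuous in
$y$ on the compact set $|y-v|\le2\epsilon$. Hence $\nu_\mu\ge c$. Moreover
$\sigma_\mu\|E^\mu\|_2\le A\mu^{\lambda_*-0.9}+o(1)$. So (\ref{low}) gives
$\sigma_{\mu+1}^2\ge\sigma_\mu^2+c/2$ for each sufficiently large fixed $\mu$
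and large $N$. Thus $\sigma_{Lm}^2\ge cL$, which implies (\ref{seed}).

Suppose next that $a\to0$ or $a\to\infty$. Then $m\to\infty$ and $Lm/N\to0$, so
(\ref{fluid}) applies at $\mu=Lm$ with an arbitrarily small $\kappa$. Define
\[
\tilde Z^j=-\chi_*a+\gamma\sum_{i<j}(\psi(\chi^i)-\chi_*).
\]
Since $Nq_{12}^0=o(m)$ in probability, (\ref{fluid}) and (\ref{start}) give
\[
Nq_{kk}^j=a+\gamma j+o(m),\qquad Z^j=\tilde Z^j+o(m)
\]
in probability, uniformly for $j\le Lm$. For any fixed $\delta>0$ it follows
that $\chi^j-\chi_*=\tilde Z^j/(a+\gamma j)+o(1)$, uniformly for
$\delta m\le j\le Lm$. Recall that $\psi(\chi_*)=\chi_*$ and $\psi'\ge1/\pi$. If
$|\tilde Z^{\delta m}|\ge cm$, then by induction $\tilde Z^j$ keeps its sign and
\[
|\tilde Z^{j+1}|\ge|\tilde Z^j|\Big(1+\frac{1-o(1)}{\pi(j+a/\gamma)}\Big),
\qquad\delta m\le j<Lm .
\]
As $a\le m$, this leads to $|Z^{Lm}|\ge cmL^{1/\pi}$, with $c$ independent of
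$L$.

If $a\to\infty$, then $a/m\to1$ and
$|\tilde Z^{\delta m}|\ge\chi_*a-\gamma\delta m\ge m/2$ for a small $\delta$.
This proves (\ref{seed}) for $\|Z^{Lm}\|_2$. If $a\to0$, take
$\delta=\delta_0/2$. By (\ref{stick}) the units stick until $\delta m$ with
probability at least $c$, and then
$\tilde Z^{\delta m}=\gamma(1-\chi_*)\delta m+o(m)$. So
$|Z^{Lm}|\ge cmL^{1/\pi}$ with probability at least $c$. With probability at
least $c$ the units split at once instead, and then $Z^{Lm}=o(m)$ in
probability. These two events give (\ref{seed}) for the standard deviation, and
the proof of (IV) is complete.

Finally, (II) also accounts for the counterexample of \cite{RU}, in which half
of the inputs to the perceptron are replaced by $B/N$. Its drift is half that of
(\ref{percdt}), and (a--c) hold as before. But with probability $1/2$ the first
step aligns the student with the teacher and learning stops, so that (d) fails.
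Under (a--c), then, the details of the input distribution can prevent
self-averaging only through the entrance into the cone. Checking this entrance
still takes an argument for each model, and we have given one only for Gaussian
inputs and a fixed number of units.

\begin{thebibliography}{99}
\bibitem{numbers} The function $\cos\phi-1+\phi/\pi$ is strictly concave on
$[0,\pi/2]$ and vanishes at $0$. It is positive at $0.65$ and negative at
$0.67$. Hence $0.51<\lambda_*<0.53$ and $\chi_*>0.78$, which is all that the
proofs use. More precisely, $\phi_*\approx0.66026$ and
$2(1-\lambda_*)\approx0.96201$.
\end{thebibliography}

\end{document}
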